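# Inverse moment bounds for sample autocovariance matrices of detrended fractional and tempered fractional processes with non-smooth innovations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a regression model whose errors form a linear process with i.i.d. finite-variance innovations. We ask how smooth the innovation law must be for the $k$-dimensional sample autocovariance matrix of the least squares residuals to have bounded inverse moments. We answer this for a class of filters with exponential decay rate $\rho\in(0,1]$, which contains the ARFIMA models with $0<d<1/2$ (where $\rho=1$) and their tempered versions (where $\rho<1$).

Let $p_*$ be the mass of the largest atom of the innovation law. If $p_*<\rho^{2q}$, the $q$th inverse moment of the smallest eigenvalue is bounded, uniformly over all designs with $r$ regressors, provided $k(r+\log n)\log n=o(n)$. If $p_*\ge\rho^{2q}$, this moment is infinite at every sample size, even without a trend, once $k$ exceeds a constant determined by the filter. Long-memory ARFIMA errors therefore need no smoothness condition. An example shows that long memory alone does not suffice for this. We apply the bounds to the estimation of predictor coefficients and inverse autocovariance matrices.

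AMS 2000 subject classifications: Primary 62M10; secondary 15A52, 60E15

KEY WORDS: Inverse moment bounds; Sample autocovariance matrix; Detrended time series; Discrete innovations; Long memory; Tempered fractional process.

## 1 INTRODUCTION

Let the observations follow the regression model
$$y_t=\mathbf x_t'\boldsymbol\beta+z_t,\qquad z_t=\sum_{j=0}^\infty b_j\varepsilon_{t-j},\qquad t=1,\dots,n. \tag{1.1}$$
Here the $\mathbf x_t\in R^r$ are nonrandom, $b_0=1$, $\sum b_j^2<\infty$, and the $\varepsilon_t$ are i.i.d. with mean 0 and variance 1. Write $\mathbf X=(\mathbf x_1,\dots,\mathbf x_n)'$, and let $M$ be the orthogonal projection onto its column space. The detrended series is $\hat{\mathbf z}=(I-M)\mathbf z$, where $\mathbf z=(z_1,\dots,z_n)'$. With $\hat{\mathbf z}_t(k)=(\hat z_t,\dots,\hat z_{t-k+1})'$, put
$$\hat R(k)=\frac1n\sum_{t=k}^n\hat{\mathbf z}_t(k)\hat{\mathbf z}_t'(k),\qquad \hat\lambda_k=\lambda_{\min}(\hat R(k)). \tag{1.2}$$
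Our aim is to find out for which innovation laws
$$E\hat\lambda_k^{-q}=O(1). \tag{1.3}$$

Bounds of this form underlie the mean-square theory of autoregressive estimation, prediction and order selection. For series without a trend, they were obtained by Fuller and Hasza (1981) in the Gaussian case, and by Bhansali and Papangelou (1991), Findley and Wei (2002), Ing and Wei (2003) and Chan and Ing (2011) more generally. Huang, Ing and Yu (2023) allow conditional heteroscedasticity.

Cheng, Ing and Yu (2015) proved (1.3) for detrended series with $b_j=O(j^{d-1})$, $0<d<1/2$. To reach every $q>0$, they take $r$ fixed, innovations with all moments, and $k\asymp n^\theta$ with $\theta<\min\{1/2,1-2d\}$. They also impose a condition (C2) on the design. Their condition (C1) asks for Hölder continuity of the conditional law of a linear form in $\mathbf z$, given arbitrary other linear forms.

Each of these works assumes that the innovations, or certain conditional laws of the process, are smooth. To our knowledge, it has not been asked whether such an assumption is needed when the filter has infinite memory. The answer turns out to depend on a single number,
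$$p_*=\max_xP(\varepsilon_t=x)\in[0,1).$$
We assume that the spectral density is bounded away from zero. We also assume that, after a finite filtering and up to a geometrically smaller error, the $b_j$ are the moments of a nonnegative function on $(0,\rho)$ that does not vanish too fast at $\rho$. These are conditions (A1) and (A2) below. For orders $k$ above a fixed constant and satisfying $k(r+\log n)\log n=o(n)$, Theorem 2 shows that
$$\text{(1.3) holds uniformly in }\mathbf X\quad\Longleftrightarrow\quad p_*<\rho^{2q}. \tag{1.4}$$
Within this class, then, only atoms can obstruct (1.3), and when $\rho=1$ nothing does. In particular, ARFIMA errors with $0<d<1/2$ satisfy (1.3) for every $q$ and every finite-variance innovation law, including two-point laws. For fixed $r$, any $k\asymp n^\theta$ with $\theta<1$ is allowed.

The necessity in (1.4) has a simple explanation. A run of $J$ equal innovations before the sample, continued through it, has probability of order $p_*^J$. It makes $\hat\lambda_k$ smaller than $\rho^{2J}$. The main work is to show that there is no cheaper way to make $\hat\lambda_k$ small. For $\rho<1$, we use total positivity to show that a short stretch of the series determines blocks of remote innovations almost exactly. A count of sign patterns of polynomials then replaces the usual net argument, which would lose the exponent.

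For $\rho=1$, the remote past smooths the joint law of the observations. In one dimension this effect goes back to Jessen and Wintner (1935), and Chulaevsky (2016) used it for random Schrödinger operators with long-range potentials. We need it in growing dimension and with explicit constants.

Section 2 proves (1.4). It also shows that regularity of the filter cannot be replaced by the relation $b_j\sim j^{d-1}$ (Theorem 3). Section 3 applies the bounds to predictor coefficients and inverse autocovariance matrices. The Appendix proves a lower tail estimate that holds for every innovation law.

## 2 Inverse moment bounds

Let $b(\zeta)=\sum b_j\zeta^j$, and let $B$ be the backshift operator. We use two conditions, both on the filter alone.

**(A1).** There is $f_*>0$ such that $|b(e^{i\omega})|^2\ge f_*$ for almost every $\omega$.

**(A2).** There are a real polynomial $\phi$ of degree $h$, numbers $0<\rho_0<\rho\le1$, and an integrable function $w\ge0$ on $(0,\rho)$ such that the Taylor coefficients $\psi_j$ of $\phi(\zeta)b(\zeta)$ satisfy
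$$\psi_j=\int_0^\rho x^jw(x)\,dx+O(\rho_0^j). \tag{2.1}$$
Moreover, $w(x)\ge c(\rho-x)^{A_0}$ on $(\rho_0,\rho)$ for some $c,A_0>0$.

**Remark 1.** Let
$$b(\zeta)=\theta(\zeta)\phi_0(\zeta)^{-1}(1-\rho\zeta)^{-d},$$
where the polynomials $\theta$ and $\phi_0$ equal 1 at the origin and have no zeros in $|\zeta|\le1$. The case $\rho=1$, $0<d<1/2$ is the ARFIMA model. The case $\rho<1$, $0<d<1$ is a tempered fractional model; see Sabzikar, McLeod and Meerschaert (2019). In both cases (A1) is clear. By the beta integral, for $j\ge\deg\theta$ the $j$th coefficient of $\phi_0b$ equals
$$\frac{\sin\pi d}{\pi}\int_0^\rho x^{j+d-1}\theta(1/x)(\rho-x)^{-d}\,dx .$$
Choose $\rho_0$ so that $\theta(1/x)$ has constant sign on $[\rho_0,\rho)$. Then (A2) holds with $\phi=\pm\phi_0$.

Below, $c$ and $C$ denote positive constants that depend only on the process and on the exponents in the statement being proved. We write $\|\cdot\|$ for the Euclidean and operator norms, and identify polynomials with their coefficient vectors. For $v=(v_0,\dots,v_{k-1})'$, define $T_v$ by
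$$(T_v\mathbf y)_t=\sum_jv_jy_{t-j},\qquad k\le t\le n .$$
Thus $n\hat\lambda_k=\min_{\|v\|=1}\|T_v\hat{\mathbf z}\|^2$. Set
$$u_t=\phi(B)z_t=\sum_j\psi_j\varepsilon_{t-j},\qquad \mathcal Q(\tau)=\sup_xP(x\le\varepsilon_t\le x+\tau).$$
Recall that $\mathcal Q(\tau)\downarrow p_*$ as $\tau\downarrow0$.

We need two standard facts. First, $N$ real polynomials of degree at most $\Delta\ge1$ in $D$ variables have at most $(50\Delta N)^D$ sign patterns; see Warren (1968) and Matoušek (2002, Theorem 6.2.1). Cut the real line at $m$ points, into those points and $m+1$ open intervals, and call a product of $N$ such pieces a *cell*. Let $\Gamma=(P_1/P_0,\dots,P_N/P_0)$, where the polynomials $P_i$ have degree at most $\Delta$ and $P_0>0$ on $\Theta\subset R^D$. It follows that
$$\Gamma(\Theta)\text{ meets at most }(50\Delta Nm)^D\text{ cells.} \tag{2.2}$$

Second, there is an absolute $c>0$ such that, for $P(x)=\sum_{t<L}\xi_tx^t$ and any interval $I\subset[0,1]$,
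$$\int_IP^2\ge(c|I|)^{2L}\|\xi\|_1^2. \tag{2.3}$$
To see this, expand $P$ in the orthonormal Legendre polynomials of $I$. The one of degree $m$ has coefficients of $\ell_1$ norm at most $\{(2m+1)/|I|\}^{1/2}(12/|I|)^m$.

The following lemma is the key step.

**Lemma 1.** *Assume (A2), and let $\alpha>0$ satisfy $p_*<\rho^\alpha$. For every integer $D\ge2$ there is an integer $L$, with $D\le L\le CD\log D$, such that $\mathbf u=(u_0,\dots,u_{L-1})'$ has the following property. For every polynomial map $\Gamma:R^D\to R^L$ of degree at most $L+h$ and every $\delta>0$,*
$$P\{\operatorname{dist}(\mathbf u,\Gamma(R^D))<\delta\}\le D^{CD}\delta^\alpha. \tag{2.4}$$

**Proof.** *Case 1: $\rho=1$.* We first show that, for $L$ larger than a constant $L_0$,
$$\mathbf u\text{ has a density bounded by }s_0^L,\qquad s_0=L^{30L}. \tag{2.5}$$
Fix $x_0\in(0,1)$ such that $|Ee^{ix\varepsilon_t}|\le e^{-x^2/4}$ for $|x|\le x_0$. Let $\xi\in R^L$ have $s=\|\xi\|_1\ge s_0$, and put $P(x)=\sum\xi_tx^t$. The coefficient of $\varepsilon_{-j}$ in $\xi'\mathbf u$ is
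$$\eta_j=\sum_t\xi_t\psi_{t+j}=F(j)+O(s\rho_0^j),\qquad F(y)=\int_0^1P(x)x^yw(x)\,dx .$$
Let $J=\lfloor s^{1/(3L)}\rfloor\ge L^{10}$. Applying (2.3) on $[1-2/J,1-1/J]$ gives, for large $L_0$,
$$\sum_t\xi_t\eta_{J+t}=\int_0^1P^2x^Jw\,dx+O(s^2\rho_0^J)\ge s^2\{cJ^{-A_0}(c/J)^{2L}-C\rho_0^J\}\ge s^2J^{-3L}.$$
Hence $|\eta_{J+t}|\ge sJ^{-3L}\ge1$ for some $t$. Since $\eta_j\to0$, there is a last index $N$ with $|\eta_N|>x_0$, and $N\ge J$. In particular,
$$L\le N^{1/10},\qquad \log s\le3L\log(N+1)\le N^{1/9}.$$

We next show that $\eta_j$ cannot fall off abruptly after $N$. Since $x^y|\log x|^m\le m!\,y^{-m}$ on $(0,1)$, we have $|F^{(m)}(y)|\le Cs\,m!\,y^{-m}$. Take $m=\lceil N^{1/8}\rceil$, and let $\Pi$ be the Taylor polynomial of $F$ at $N$ of degree $m-1$. For integers $j\in[N,3N/2]$,
$$|\eta_j-\Pi(j)|\le Cs(2^{-m}+\rho_0^N)\le x_0/8 .$$
Thus $\max_{[N,3N/2]}|\Pi|\ge x_0/2$. By Markov's inequality for the derivative of a polynomial, $|\Pi|\ge x_0/4$ on a subinterval of length $N/(8m^2)$. So at least $N^{2/3}$ indices $j>N$ satisfy $x_0/8\le|\eta_j|\le x_0$, and
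$$|Ee^{i\xi'\mathbf u}|\le\exp(-x_0^2N^{2/3}/256)\le s^{-2L}.$$
The characteristic function of $\mathbf u$ therefore has $L^1$ norm at most $(2s_0)^L+2^L$, which proves (2.5).

Now take $L=\max\{L_0,\lceil4(\alpha+1)D\rceil\}$. If $\delta>(3s_0)^{-2}$, then (2.4) is trivial for large $C$. Otherwise, note that $P(\|\mathbf u\|_\infty>\delta^{-\alpha})\le CL\delta^{2\alpha}$. By (2.2), the part of $\Gamma(R^D)$ with sup norm at most $\delta^{-\alpha}+1$ is covered by at most
$$(CL^2\delta^{-\alpha-1})^D\le\delta^{-(\alpha+2)D}$$
cubes of side $\delta$. By (2.5), the $\delta$-neighbourhood of one such cube has probability at most $(3\delta s_0)^L\le\delta^{L/2}$. Since $L/2-(\alpha+2)D\ge\alpha$, (2.4) follows.

*Case 2: $\rho<1$.* Choose $\rho_0<\rho_1<\rho<\rho_2<1$ and $p_*<p_1<\rho_1^\alpha$. Then choose $\Lambda,\tau>0$ with
$$\mathcal Q(3\tau)+P(|\varepsilon_t|>\Lambda)\le p_1. \tag{2.6}$$
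Let $\mathcal H$ be the Hilbert space of real sequences $g=(g_j)_{j\ge0}$ with $\|g\|_{\mathcal H}^2=\sum g_j^2\rho_2^{2j}<\infty$, and write $g(x)=\sum g_jx^j$. For $J\ge0$, define $G_J,G_J^0:\mathcal H\to R^L$ by
$$(G_Jg)_t=\sum_j\psi_{t+J+j}g_j,\qquad (G_J^0g)_t=\int_0^\rho x^{t+J}g(x)w(x)\,dx,\qquad 0\le t<L .$$
By (2.1), $\|G_J-G_J^0\|\le C\rho_0^J$.

The first $L$ columns of $G_J^0$ form a symmetric matrix with quadratic form $\int P^2x^Jw$. By (2.3) on $[\rho_1,(\rho_1+\rho)/2]$, its smallest eigenvalue is at least $c^L\rho_1^J$. Hence $G_J^0$ is onto, and its Moore–Penrose inverse $(G_J^0)^+$ has norm at most $C^L\rho_1^{-J}$.

Let $g\ne0$ lie in the kernel of $G_J^0$. Then $g(x)$ changes sign at least $L$ times in $(0,\rho)$. Otherwise some polynomial $P$ of degree less than $L$ would give $\int Pgx^Jw>0$. So the function $g(\rho_2\zeta)$, which belongs to the Hardy space $H^2$, has $L$ zeros in $(0,\rho/\rho_2)$. Dividing out their Blaschke factors preserves the $H^2$ norm. On $|\zeta|=1/2$, each factor has modulus at most
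$$\kappa=\frac{2\rho+\rho_2}{2\rho_2+\rho}<1 .$$
Consequently $\sum g_j^2(\rho_2/2)^{2j}\le\kappa^{2L}\|g\|_{\mathcal H}^2$.

For $\ell\le L$, put $S_\ell g=(g_0,\dots,g_{\ell-1})'$ and $W_J=S_\ell(G_J^0)^+$. Since $I-(G_J^0)^+G_J^0$ is the orthogonal projection onto the kernel of $G_J^0$, we obtain
$$\|W_J\|\le C_1^L\rho_1^{-J},\qquad \|W_JG_J-S_\ell\|\le(2/\rho_2)^\ell\kappa^L+C^L(\rho_0/\rho_1)^J .$$
Bounded sequences have bounded $\mathcal H$-norm. We can therefore fix integers $C_2$ and $C_3$ such that, for all $\ell\ge1$, $L=C_2\ell$ and $J\ge J_0=C_3\ell$,
$$\|W_JG_Jg-S_\ell g\|\le\tau/2\qquad\text{whenever }\sup_j|g_j|\le\Lambda. \tag{2.7}$$

Call $\varepsilon_t$ *small* if $|\varepsilon_t|\le\Lambda$. Let $\mathcal G$ be generated by the variables $\varepsilon_tI\{|\varepsilon_t|>\Lambda\}$, and let $\mathcal G_J=\mathcal G\vee\sigma(\varepsilon_t,t>-J)$. With $g_j^{(J)}=\varepsilon_{-J-j}I\{|\varepsilon_{-J-j}|\le\Lambda\}$, we have
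$$\mathbf u=G_Jg^{(J)}+\mathbf c_J,$$
where $\mathbf c_J$ is $\mathcal G_J$-measurable. Suppose that $J\ge J_0$ and $C_1^L\rho_1^{-J}\delta\le\tau/2$. By (2.7), the event in (2.4) is then contained in
$$\mathcal E_J=\{S_\ell g^{(J)}\text{ is within }\tau\text{ of the image of }W_J(\Gamma-\mathbf c_J)\}\in\mathcal G_{J+\ell}.$$

Cut the line at the multiples of $\tau$ in $[-\Lambda-2\tau,\Lambda+2\tau]$. By (2.2), this image meets at most $(C\ell^2)^D$ cells, and only bounded cells can be within $\tau$ of $S_\ell g^{(J)}$. Given $\mathcal G_J$, the small innovations among $\varepsilon_{-J},\dots,\varepsilon_{-J-\ell+1}$ are independent. If $N_J$ denotes their number, then
$$P(\mathcal E_J\mid\mathcal G_J)\le(C\ell^2)^D\left\{\frac{\mathcal Q(3\tau)}{P(|\varepsilon_t|\le\Lambda)}\right\}^{N_J}.$$
The right side is $\mathcal G$-measurable. Conditioning successively and then using (2.6), we get, for every integer $m\ge0$,
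$$P\Big(\bigcap_{0\le i<m}\mathcal E_{J_0+i\ell}\Big)\le\{(C\ell^2)^Dp_1^\ell\}^m\le\rho_1^{\alpha\ell m}.$$
The last inequality holds when $\ell=\lceil C_4D\log D\rceil$ with $C_4$ large, and we make this choice.

Finally, let $m\ge0$ be the smallest integer with $C_1^L\rho_1^{-J_0-m\ell}\delta>\tau/2$. The event in (2.4) is contained in the intersection above, and $\rho_1^{\ell m}\le D^{CD}\delta$. This proves (2.4). □

Lemma 1 gives a bound that is crude in $n$ but valid up to the critical exponent.

**Theorem 1.** *Assume (1.1), (A2) and $p_*<\rho^{2q}$, where $q>0$. There is $C$ such that, for every design and all $k\ge1$, $r\ge0$ and $n\ge C(k+r)\log(k+r+1)$,*
$$E\hat\lambda_k^{-q}\le n^{C(k+r)}.$$

**Proof.** Choose $\alpha>2q$ with $p_*<\rho^\alpha$. Let $L$ be given by Lemma 1 for $D=2k+r$, and put $L'=L+h\le n$.

If $\hat\lambda_k<\delta^2$, there is a unit vector $v$ with $v_0\ne0$ and $\|T_v\hat{\mathbf z}\|<n^{1/2}\delta$. Let $T$ consist of the rows $t=k,\dots,L'$ of $T_v$, restricted to the first $L'$ columns. The vector $T'\xi$ represents a product of two polynomials, of norms $1$ and $\|\xi\|$ and of total degree less than $L'$. The Mahler measure $\mathcal M$ is multiplicative and satisfies $\mathcal M(P)\le\|P\|\le2^{\deg P}\mathcal M(P)$. Hence $\|T'\xi\|\ge2^{-L'}\|\xi\|$. It follows that $(\hat z_1,\dots,\hat z_{L'})'$ is within $2^{L'}n^{1/2}\delta$ of $\ker T$.

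An element of $\ker T$ solves a linear recurrence. It is therefore a polynomial function, of degree at most $L'$, of its $k-1$ initial values and the $k-1$ ratios $v_j/v_0$. Also, $\mathbf z-\hat{\mathbf z}$ lies in the column space of $\mathbf X$. Applying $\phi(B)$, we find that $(u_{h+1},\dots,u_{h+L})'$ is within $C2^Ln^{1/2}\delta$ of the image of a nonrandom polynomial map of degree at most $L+h$ in at most $D$ variables. By stationarity and Lemma 1,
$$P(\hat\lambda_k<\delta^2)\le D^{CD}(C2^Ln^{1/2}\delta)^\alpha\le n^{CD}\delta^\alpha .$$
Since $\alpha>2q$, integration completes the proof. □

To remove the factor $n^{C(k+r)}$, let $k=k_n\ge1$ and $r=r_n\ge0$ satisfy
$$k(r+\log n)\log n=o(n). \tag{2.8}$$
The next lemma is proved in the Appendix.

**Lemma 2.** *Assume (1.1), (A1) and (2.8). There is $c_0>0$ such that, for every $Q\ge1$, all large $n$ and every design,*
$$P(\hat\lambda_k<c_0)\le n^{-Q},\qquad P(\hat\lambda_k<n^{-5m})\le n^{-Qm}\quad\text{for all integers }1\le m\le Q(k+r).$$

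**Theorem 2.** *Assume (1.1), (A1) and (A2), and let $q>0$.*

*(i) If $p_*<\rho^{2q}$ and (2.8) holds, then $\sup_{\mathbf X}E\hat\lambda_k^{-q}=O(1)$, where the supremum is over all $n\times r$ matrices.*

*(ii) Suppose that $p_*\ge\rho^{2q}$, and that $\chi(B)\mathbf x_t=0$ for $s<t\le n$, where $\chi$ is a nonzero polynomial of degree $s$. Then $E\hat\lambda_k^{-q}=\infty$ whenever $h+s+2\le k\le n$.*

Part (ii) covers polynomial and seasonal trends. With $s=0$, it covers the case of no trend.

**Proof.** (i) Choose $q'>q$ with $p_*<\rho^{2q'}$. By Theorem 1, $E\hat\lambda_k^{-q'}\le n^{C_5(k+r)}$ for large $n$. Put $m_*=\lceil C_5(k+r)/(q'-q)\rceil$. Take $Q\ge10q+1$ so large that $m_*\le Q(k+r)$. Splitting the range of $\hat\lambda_k$ at $c_0$ and at the points $n^{-5m}$, and using Lemma 2, gives
$$E\hat\lambda_k^{-q}\le c_0^{-q}+n^{5q-Q}+\sum_{1\le m<m_*}n^{5q(m+1)-Qm}+n^{-5m_*(q'-q)}E\hat\lambda_k^{-q'}=c_0^{-q}+o(1).$$

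(ii) Here $\rho<1$ and $p_*>0$. Let $e_*$ be an atom of mass $p_*$. On the event that $\varepsilon_t=e_*$ for all $-J<t\le n$, we have
$$u_t-e_*\sum_j\psi_j=\sum_{j\ge0}\psi_{t+J+j}(\varepsilon_{-J-j}-e_*),\qquad 1\le t\le n .$$
The right side is independent of that event. Its $L^1$ norm is $o(\rho^J)$ as $J\to\infty$, because $\psi_j=o(\rho^j)$ by dominated convergence in (2.1).

The nonzero polynomial $v=(1-\zeta)\phi\chi$ has degree less than $k$, and $(T_v\hat{\mathbf z})_t=(1-B)\chi(B)u_t$. Hence there are numbers $\delta_J=o(\rho^J)$ with $P(\hat\lambda_k\le\delta_J^2)\ge p_*^{n+J}/2$. Letting $J\to\infty$ in $E\hat\lambda_k^{-q}\ge p_*^{n+J}\delta_J^{-2q}/2$ proves the claim. □

**Remark 2.** For ARMA errors, $\phi_0(B)z_t=\theta(B)\varepsilon_t$, a smoothness condition is necessary. Suppose there is no trend and $k\ge\deg\phi_0+2$. If all $\varepsilon_t$ with $-\deg\theta<t\le n$ lie in one interval of length $\tau$, then $\hat\lambda_k\le C\tau^2$. So a single finite moment $E\hat\lambda_k^{-q}$ forces $\mathcal Q(\tau)^{n+\deg\theta}=O(\tau^{2q})$. This says that the innovation distribution function is Hölder continuous, which is the type of assumption made by Ing and Wei (2003). Among ARFIMA models with $0\le d<1/2$, then, (1.3) holds for all fixed $k$ and all innovation laws if and only if $d>0$.

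**Remark 3.** We do not claim that (2.8) is optimal. Some restriction on $k$ is needed, since Onatski and Kargin (2024) show that $\hat\lambda_k\to0$ in probability for Gaussian white noise when $k$ is proportional to $n$.

Condition (A2) asks for more than a rate of decay. The next theorem shows that some such regularity is indispensable.

**Theorem 3.** *Let $0<d<1/2$, and let $\varepsilon_t=\pm1$ with equal probabilities. There is a nonincreasing sequence $b_j\sim j^{d-1}$ satisfying (A1) for which, in the absence of a trend, $E\hat\lambda_k^{-q}=\infty$ for all $q>0$ and all $3\le k\le n$.*

**Proof.** Put $\gamma=1-d$, $\delta_i=\exp(-2^i)$, and $t_m=\lfloor e^{\sqrt m}\rfloor$ for $m\ge m_0$, with $m_0$ large. Let $i(m)$ be the largest $i$ such that $\delta_i\ge t_m^{-1-\gamma}$. Then $\delta_{i(m)}<t_m^{-(1+\gamma)/2}$, and each value $i$ is taken by at most $C4^i$ indices $m$. The integers
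$$g_m=\lfloor(t_m^{-\gamma}-t_{m+1}^{-\gamma})/\delta_{i(m)}\rfloor$$
satisfy $g_m\to\infty$ and $g_m\le\gamma(t_{m+1}-t_m)$.

Set $\pi_j=\delta_{i(m)}$ for $t_m\le j<t_m+g_m$, and $\pi_j=0$ for all other $j\ge2$. Put $\pi_1=1-\sum_{j\ge2}\pi_j>0$, and define $b_j=\sum_{l>j}\pi_l$. Then $b_0=1$ and $b_j\sim j^{-\gamma}$. Moreover,
$$|1-e^{i\omega}|\,|b(e^{i\omega})|\ge\sum_j\pi_j(1-\cos j\omega).$$
For small $\omega$, the terms with $1\le j|\omega|\le2$ contribute at least $c|\omega|^\gamma$. Away from zero, the term $j=1$ is bounded below. So (A1) holds.

By construction,
$$(1-B)^2z_t=(1-B)(1-\pi_1B)\varepsilon_t-\sum_i\delta_iU_{i,t},\qquad U_{i,t}=\sum_{m:\,i(m)=i}(\varepsilon_{t-t_m}-\varepsilon_{t-t_m-g_m}).$$
Fix $n$. Both $g_m$ and $t_{m+1}-t_m-g_m$ tend to infinity. So for $i$ above some $i_0(n)$, the variables $U_{i,t}$, $1\le t\le n$, use disjoint sets of innovations. These sets are also disjoint from those used in the remaining terms.

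Each such $U_{i,t}$ is a sum of an even number, at most $C4^i$, of independent signs. It therefore vanishes with probability at least $c2^{-i}$. The remaining terms vanish when the finitely many innovations in them all equal 1. Hence, with probability at least $\exp(-C_nJ^2)$, where $C_n$ does not depend on $J$,
$$\max_{1\le t\le n}|(1-B)^2z_t|\le C\sum_{i>J}4^i\delta_i\le C\delta_J .$$
On this event $\hat\lambda_k\le C\delta_J^2$. Thus $E\hat\lambda_k^{-q}\ge c\exp(2^{J+1}q-C_nJ^2)$, which tends to infinity with $J$. □

## 3 Applications

### 3.1 Estimation of the predictor coefficients

Suppose that
$$z_t+\sum_{i\ge1}a_iz_{t-i}=\varepsilon_t,\qquad\sum_i|a_i|<\infty, \tag{3.1}$$
as is the case for the models of Remark 1. Let $\hat{\mathbf a}(k)$ minimize $\sum_{t=k+1}^n(\hat z_t+\mathbf c'\hat{\mathbf z}_{t-1}(k))^2$ over $\mathbf c\in R^k$, taking the solution of smallest norm if there are several. We pad it with zeros to compare it with $\mathbf a=(a_1,a_2,\dots)'$.

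**Theorem 4.** *Assume (1.1), (A1), (A2) and (3.1), and let $q>0$.*

*(i) Suppose that $\varepsilon_t$ has moments of all orders, that $k\to\infty$, and that (2.8) holds. If $p_*<\rho^q$, then $\sup_{\mathbf X}E\|\hat{\mathbf a}(k)-\mathbf a\|^q\to0$.*

*(ii) Suppose that $h=0$ and that there is no trend. If $p_*\ge\rho^q$, then $E\|\hat{\mathbf a}(k)\|^q=\infty$ for all $2\le k\le n-2$.*

**Proof.** For $\mathbf y\in R^n$, let $H(\mathbf y)$ have rows $(y_t,\dots,y_{t-k+1})$, $k\le t<n$.

(i) Write $\lambda=\hat\lambda_{k+1}$. Comparing $\hat{\mathbf a}(k)$ with $\mathbf c=0$ gives $\lambda\|\hat{\mathbf a}(k)\|^2\le\|\mathbf z\|^2/n$. By Theorem 2 and Hölder's inequality, $E\|\hat{\mathbf a}(k)\|^{q'}$ is uniformly bounded for some $q'>q$. It remains to prove convergence in probability, uniformly in $\mathbf X$.

Let $v=(1,a_1,\dots,a_k)'$ and $\mathbf e=(\varepsilon_{k+1},\dots,\varepsilon_n)'$, and write $T_v\hat{\mathbf z}=\mathbf e+\mathbf d$. The matrix $H(\hat{\mathbf z})'H(\hat{\mathbf z})/n$ is a principal submatrix of $\hat R(k+1)$. Hence
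$$\|\hat{\mathbf a}(k)-(a_1,\dots,a_k)'\|\le\frac{\|H(\hat{\mathbf z})'\mathbf e\|}{n\lambda}+\frac{\|\mathbf d\|}{(n\lambda)^{1/2}}. \tag{3.2}$$
By (3.1), $E\|\mathbf d\|^2\le Cn(\sum_{i>k}|a_i|)^2+CE\|M\mathbf z\|^2$. For every $K>0$,
$$E\|M\mathbf z\|^2\le Kr+\frac n{2\pi}\int_{\{|b|^2>K\}}|b(e^{i\omega})|^2\,d\omega .$$
Since $r=o(n)$, it follows that $\|\mathbf d\|=o_p(n^{1/2})$.

Let $\{\mathbf o_i\}$ be an orthonormal basis of the column space of $\mathbf X$. Then $E\|H(\mathbf z)'\mathbf e\|^2\le Ckn$ and $E\|H(\mathbf o_i)'\mathbf e\|^2\le k$. Therefore
$$\|H(\hat{\mathbf z})'\mathbf e\|\le\|H(\mathbf z)'\mathbf e\|+\|\mathbf z\|\Big(\sum_i\|H(\mathbf o_i)'\mathbf e\|^2\Big)^{1/2}=O_p(\{nk(r+1)\}^{1/2})=o_p(n).$$
As $\lambda^{-1}=O_p(1)$, the right side of (3.2) tends to zero in probability.

(ii) Write $H=H(\mathbf z)$. Let $\mathbf f$ be the last coordinate vector of $R^{n-k}$, and put $\mathbf g=H^+\mathbf f$. Then $\hat{\mathbf a}(k)=\mathbf a_0-\varepsilon_n\mathbf g$, where $(\mathbf a_0,\mathbf g)$ is independent of $\varepsilon_n$. Since $\inf_xE|\varepsilon_n-x|^q>0$, it suffices to show that $E\|\mathbf g\|^q=\infty$.

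Condition on $\varepsilon_t=e_*$ for $-J<t<n$, where $e_*$ is an atom of mass $p_*$. Then $(z_t)_{1\le t<n}$ has the law of $(\mu+d_t^{(J)})_t$, where
$$\mu=e_*\sum_jb_j,\qquad d_t^{(J)}=\sum_{j\ge0}b_{t+J+j}(\varepsilon_{-j}-e_*).$$
By (A2) with $h=0$, we have $b_{J+i}/b_J\to\rho^i$ as $J\to\infty$, and $|b_{J+i}/b_J|\le C\rho^i$ for large $J$. Hence, almost surely,
$$d_t^{(J)}/b_J\to\rho^t\,\Xi,\qquad \Xi=\sum_j\rho^j(\varepsilon_{-j}-e_*),$$
and $P(\Xi\ne0)>0$.

Write $H=\mu\mathbf 1\mathbf 1'+b_JH_J$, so that $H_J$ converges. On $\{\Xi\ne0\}$, the difference of the first two columns shows that the column space of $H$ contains vectors tending to $\mathbf w=(\rho^t)_{k\le t<n}$. If $\mu\ne0$, it also contains vectors tending to $\mathbf 1$. Let $\mathbf w_0=\mathbf w$ if $\mu=0$, and let $\mathbf w_0$ be $\mathbf w$ minus its mean otherwise. Then
$$b_J\mathbf w_0'H_J\mathbf g=\mathbf w_0'HH^+\mathbf f\to\mathbf w_0'\mathbf f\ne0 .$$
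Thus $\liminf_J|b_J|\,\|\mathbf g\|>0$ on $\{\Xi\ne0\}$. By Fatou's lemma, $E\|\mathbf g\|^q\ge c_np_*^J|b_J|^{-q}$ for large $J$, with $c_n>0$. This tends to infinity because $b_J=o(\rho^J)$. □

**Remark 4.** Let $z_t=(1-\rho B)^{-d}\varepsilon_t$, with $0<d,\rho<1$, symmetric $\pm1$ innovations and no trend. Let $k\to\infty$ subject to (2.8). The mean-square error of $\hat{\mathbf a}(k)$ tends to zero if $\rho>2^{-1/2}$. It is infinite for all large $n$ if $\rho\le2^{-1/2}$.

### 3.2 Estimation of inverse autocovariance matrices

Let $\gamma_j=E(z_tz_{t+j})$ and $R(k)=(\gamma_{i-j})_{1\le i,j\le k}$.

**Theorem 5.** *Let $\{z_t\}$ be an ARFIMA process as in Remark 1, with $0<d<1/2$ and $E\varepsilon_t^4<\infty$. Let $r$ be fixed, and let $k=O(n^\theta)$ with $\theta<\min\{1/2,1-2d\}$. Then, for every $q>0$,*
$$\sup_{\mathbf X}E\|\hat R^{-1}(k)-R^{-1}(k)\|^q\to0 .$$

**Proof.** We have $\|R^{-1}(k)\|\le1/f_*$, and Theorem 2 bounds every moment of $\|\hat R^{-1}(k)\|$. So it suffices to show that $\hat R(k)-R(k)\to0$ in probability, uniformly in $\mathbf X$, in the Frobenius norm $\|\cdot\|_F$.

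Let $\tilde R(k)$ be (1.2) computed from $\mathbf z$. Since $\gamma_j=O(j^{2d-1})$, the usual variance formula for sample autocovariances gives
$$E\|\tilde R(k)-R(k)\|_F^2\le Ck^2\{n^{-1}\log n+n^{4d-2}+(k/n)^2\}\to0 .$$
Every linear form $\mathbf o'\mathbf z$ with $\|\mathbf o\|\le1$ has variance at most $\|R(n)\|\le Cn^{2d}$. Substitute $\hat{\mathbf z}=\mathbf z-\sum_i(\mathbf o_i'\mathbf z)\mathbf o_i$ into (1.2) and apply the Cauchy–Schwarz inequality. This gives $E\|\hat R(k)-\tilde R(k)\|_F\le Ckn^{2d-1}\to0$. □

**Remark 5.** In Cheng, Ing and Yu (2015), conditions (C1) and (C2) enter the analysis of the banded Cholesky estimator of $R^{-1}(n)$ only through (1.3). For ARFIMA errors with $0<d<1/2$ and i.i.d. innovations, both conditions can therefore be deleted from their Theorem 4, its other assumptions being kept.

## APPENDIX

The proof of Lemma 2 rests on a uniform small-ball estimate and on a reduction of the dimension $k$ by band-pass filtering. The use of the Brascamp–Lieb inequality for small-ball estimates follows Rudelson and Vershynin (2015). Separating out the large innovations is in the spirit of Tikhomirov (2016).

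**Lemma A.1.** *Assume (1.1) and (A1). There are $c_1\in(0,1)$ and $C$ such that the following holds for all large $n$. Let $A(\theta)$, $\theta\in\Theta\subset R^D$, have $n$ columns and at most $n$ rows. Suppose its entries are $P_{ij}/P_0$, where these polynomials have degree at most $2n$ and $P_0>0$ on $\Theta$. If $\|A(\theta)\|\le1$ and $\|A(\theta)\|_F^2\ge\nu\ge1$ on $\Theta$, then*
$$P\Big(\inf_{\theta\in\Theta}\|A(\theta)\hat{\mathbf z}\|^2<c_1\nu\Big)\le n^{C(D+r)}e^{-c_1\nu}.$$

**Proof.** Choose $\Lambda$ so that the law of $\varepsilon_t$ given $|\varepsilon_t|\le\Lambda$ is nondegenerate, and let $\mathcal G$ be generated by the variables $\varepsilon_tI\{|\varepsilon_t|>\Lambda\}$. Let $\xi_t$ be the centred version of $\varepsilon_tI\{|\varepsilon_t|\le\Lambda\}$. Write $\mathbf z=\mathbf B\varepsilon$, where $\mathbf B$ has $n$ rows and infinitely many columns. Put $\mathbf z^1=\mathbf B\xi$ and $\mathbf z^0=\mathbf z-\mathbf z^1$. Then $\mathbf z^0$ is $\mathcal G$-measurable. By Hoeffding's inequality, $P(\|\mathbf z^1\|>n^{3/2})\le2ne^{-cn^2}$.

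First fix $A=A(\theta)$. By (A1), $A\mathbf B\mathbf B'A'\succeq f_*AA'$. Hence there is a contraction $S$ such that $\tilde A=f_*^{-1/2}SA\mathbf B$ satisfies $\tilde A\tilde A'=AA'$. Let $\mathbf a_j$ be the nonzero columns of $\tilde A$, and let $\mathbf g$ be an independent standard normal vector. Let $\Phi_j$ be the modulus of the conditional characteristic function of $\xi_j$ given $\mathcal G$. The identity $e^{-\|\mathbf y\|^2/2}=E_{\mathbf g}e^{i\mathbf g'\mathbf y}$ gives, for every $\mathcal G$-measurable vector $\mathbf c$,
$$P(\|A\mathbf z^1-\mathbf c\|^2\le4c_1\nu\mid\mathcal G)\le e^{2c_1\nu/f_*}U_A,\qquad U_A=E_{\mathbf g}\prod_j\Phi_j(\mathbf g'\mathbf a_j). \tag{A.1}$$

The function $\bar\Phi=E\Phi_j$ is at most 1, and $\bar\Phi(x)\le e^{-cx^2}$ for $|x|\le c$. We use the geometric Brascamp–Lieb inequality (Ball, 1989) in its Gaussian form: if $\sum\mathbf a_j\mathbf a_j'\preceq I$ and $f_j\ge0$, then
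$$E\prod_jf_j(\mathbf g'\mathbf a_j/\|\mathbf a_j\|)^{\|\mathbf a_j\|^2}\le\prod_j\{Ef_j(g_1)\}^{\|\mathbf a_j\|^2}.$$
Take $f_j(x)=\bar\Phi(\|\mathbf a_j\|x)^{1/\|\mathbf a_j\|^2}$. Since $\|\mathbf a_j\|\le1$, we have $Ef_j(g_1)\le e^{-c_2}$ for a constant $c_2>0$. Passing to the limit from finite products gives $EU_A\le e^{-c_2\nu}$. Choose $c_1<1$ with $c_1(1+2/f_*)\le c_2$.

By (2.2), there are at most $n^{CD}$ nonrandom matrices $A_i=A(\theta_i)$ that approximate every $A(\theta)$ entrywise to within $n^{-3}$. Again by (2.2), there is a $\mathcal G$-measurable set of at most $n^{C(D+r)}$ points that approximates, coordinatewise to within $1/n$, every vector of norm at most $n^2$ of the form
$$-A(\theta)(\mathbf z^0-\mathbf X\beta),\qquad\theta\in\Theta,\ \beta\in R^r .$$

Suppose that $\|\mathbf z^1\|\le n^{3/2}$ and $\|A(\theta)\hat{\mathbf z}\|^2<c_1\nu$. Write $\hat{\mathbf z}=\mathbf z^1+\mathbf z^0-\mathbf X\beta$. Then $\|A(\theta)(\mathbf z^0-\mathbf X\beta)\|\le n^2$. So for some $i$ and some point $\mathbf c$ of the above set,
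$$\|A_i\mathbf z^1-\mathbf c\|\le(c_1\nu)^{1/2}+2n^{-1/2}\le2(c_1\nu)^{1/2}.$$
Summing (A.1) over these pairs and taking expectations proves the lemma. □

**Lemma A.2.** *Let $K=151k\le n$, and let $s\ge\log n$ be an integer. There are $K$ subspaces of $R^K$, each of dimension at most $2\min\{s,k\}$, with the following property. If $\mathbf y\in R^n$ and $\mu\ge0$ satisfy $\|T_U\mathbf y\|\ge\mu\|U\|$ for all $U$ in these subspaces, then*
$$\|T_v\mathbf y\|\ge\mu/2-e^{-s}\|\mathbf y\|\qquad\text{for every unit vector }v\in R^k .$$

**Proof.** Let $g=\lceil150k/s\rceil$. For each $K$th root of unity $\omega$, put
$$G_\omega(x)=\Big\{g^{-1}\sum_{0\le j<g}(x/\omega)^j\Big\}^s .$$
Its degree is less than $150k$. Hence $\Sigma=\sum_\omega|G_\omega(x)|^2$ is constant on $|x|=1$, and $\Sigma\ge|G_1(1)|^2=1$. Take as the subspace for $\omega$ the real span of the real and imaginary parts of the polynomials $G_\omega P$ with $\deg P<\min\{s,k\}$. Since $\mathbf y$ is real, the hypothesis also holds for the complex vectors $U=G_\omega P$.

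Let $V(x)=\sum v_jx^j$, and let $V_\omega$ be its Taylor polynomial of order $s-1$ at $\omega$. On $|x|=1$,
$$|V-V_\omega|\le k^{1/2}\Big(\frac{ek|x-\omega|}s\Big)^s,\qquad|G_\omega|\le\Big(\frac2{g|x-\omega|}\Big)^s .$$
So $|G_\omega(V-V_\omega)|\le\delta:=k^{1/2}e^{-3s}$ there. By Parseval's identity,
$$\sum_\omega\|G_\omega V\|^2=\Sigma,\qquad\sum_\omega\|T_{G_\omega V}\mathbf y\|^2\le\Sigma\|T_v\mathbf y\|^2 .$$
Apply the hypothesis to each $G_\omega V_\omega$ and use Minkowski's inequality. This yields
$$\Sigma^{1/2}\|T_v\mathbf y\|+K^{1/2}\delta\|\mathbf y\|\ge\mu(\Sigma^{1/2}-K^{1/2}\delta).$$
Since $\Sigma\ge1$ and $K^{1/2}\delta\le ne^{-3s}\le e^{-2s}$, the lemma follows. □

**Proof of Lemma 2.** We use $\|\hat{\mathbf z}\|\le\|\mathbf z\|$ and $P(\|\mathbf z\|>x)\le n\gamma_0/x^2$. In each application of Lemma A.1, $\Theta$ is the unit sphere of one of the $K$ subspaces of Lemma A.2.

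For the first bound, take $s=\lceil(Q+1)\log n\rceil$ and $A(U)=K^{-1/2}T_U$. Then $\|A(U)\|\le1$, and we may take $\nu=(n-K+1)/K$. By (2.8), $(s+r)\log n=o(\nu)$. So, outside an event of probability at most
$$Kn^{C(2s+r)}e^{-c_1\nu}+\gamma_0n^{-2Q-1}\le n^{-Q},$$
we have $\|\hat{\mathbf z}\|\le n^{Q+1}$, and Lemma A.2 applies to $\hat{\mathbf z}$ with $\mu^2=c_1(n-K+1)$. Then $(n\hat\lambda_k)^{1/2}\ge\mu/2-1$, and hence $\hat\lambda_k\ge c_0:=c_1/8$ for large $n$.

For the second bound, take $s=\lceil(Q+3)m\log n\rceil$. From $T_U$, select $\lfloor n/(K+m)\rfloor$ groups of $m$ consecutive rows, in such a way that different groups have disjoint supports. Call the resulting matrix $T$. Its number of rows is
$$\nu=m\lfloor n/(K+m)\rfloor\ge c\min\{mn/k,\,n\}.$$

Any polynomial $P$ of degree less than $m$ is a scalar of modulus at least $2^{1-m}\|P\|$ times a product of linear factors, each having larger coefficient of modulus 1. Multiplying a polynomial of degree less than $n$ by such a factor reduces its norm by a factor of at most $n$, as one sees by inverting with a truncated geometric series. Hence, for unit $U$, the smallest singular value of $T$ is at least $(2n)^{1-m}$.

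Now let $A(U)=T'(TT')^{-1}T$. This is an orthogonal projection of rank $\nu$. Its entries are polynomials in $U$ of degree at most $2\nu\le2n$, divided by $\det TT'>0$. Moreover,
$$\|T_U\hat{\mathbf z}\|\ge(2n)^{1-m}\|A(U)\hat{\mathbf z}\|.$$
By (2.8), $(\min\{s,k\}+r+m)\log n=o(\nu)$, uniformly in $1\le m\le Q(k+r)$. By Lemma A.1, outside an event of probability at most $n^{-Qm}$, we have $\|\hat{\mathbf z}\|\le n^{(Q+1)m}$, and Lemma A.2 applies with
$$\mu=(2n)^{1-m}(c_1\nu)^{1/2}\ge4n^{-2m}.$$
It follows that $(n\hat\lambda_k)^{1/2}\ge n^{-2m}$, and so $\hat\lambda_k\ge n^{-5m}$. □

## REFERENCES

K. Ball (1989). Volumes of sections of cubes and related problems. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. **1376** 251–260. Berlin: Springer.

R. J. Bhansali and F. Papangelou (1991). Convergence of moments of least squares estimators for the coefficients of an autoregressive process of unknown order. *Ann. Statist.* **19** 1155–1162.

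N. H. Chan and C.-K. Ing (2011). Uniform moment bounds of Fisher's information with applications to time series. *Ann. Statist.* **39** 1526–1550.

T.-C. F. Cheng, C.-K. Ing and S.-H. Yu (2015). Inverse moment bounds for sample autocovariance matrices based on detrended time series and their applications. *Linear Algebra Appl.* **473** 180–201.

V. Chulaevsky (2016). Universality of smoothness of density of states in arbitrary higher-dimensional disorder under non-local interactions I. arXiv:1604.08534.

D. F. Findley and C. Z. Wei (2002). AIC, overfitting principles, and the boundedness of moments of inverse matrices for vector autoregressions and related models. *J. Multivariate Anal.* **83** 415–450.

W. A. Fuller and D. P. Hasza (1981). Properties of predictors for autoregressive time series. *J. Amer. Statist. Assoc.* **76** 155–161.

H.-H. Huang, C.-K. Ing and S.-H. Yu (2023). Negative moment bounds for sample autocovariance matrices of stationary processes driven by conditional heteroscedastic errors and their applications. arXiv:2301.07476.

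C.-K. Ing and C.-Z. Wei (2003). On same-realization prediction in an infinite-order autoregressive process. *J. Multivariate Anal.* **85** 130–155.

B. Jessen and A. Wintner (1935). Distribution functions and the Riemann zeta function. *Trans. Amer. Math. Soc.* **38** 48–88.

J. Matoušek (2002). *Lectures on Discrete Geometry*. New York: Springer.

A. Onatski and V. Kargin (2024). The smallest singular value of large random rectangular Toeplitz and circulant matrices. arXiv:2412.17091.

M. Rudelson and R. Vershynin (2015). Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.* **2015** 9594–9617.

F. Sabzikar, A. I. McLeod and M. M. Meerschaert (2019). Parameter estimation for ARTFIMA time series. *J. Statist. Plann. Inference* **200** 129–145.

K. Tikhomirov (2016). The smallest singular value of random rectangular matrices with no moment assumptions on entries. *Israel J. Math.* **212** 289–314.

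H. E. Warren (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* **133** 167–178.
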